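# Security Games with Undisclosed Defenses: Black-Box Adversaries and Harmonic Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

In a security game with layered defenses, the optimal attacker follows Gittins indices computed from the success probabilities of all controls. We ask how much faster an attacker must be to do equally well without knowing any of these probabilities. For $n\ge m$ replicas of a chain of $m$ controls, the answer is $m(\ln(n/m)+\gamma)$ up to an additive $m^2/(2n)$, where $\gamma$ is Euler's constant. The upper bound comes from a harmonic schedule that estimates nothing and matches every informed policy at every deadline. For monotone controls the answer is $m$, up to an additive $me^{-n/m}$. The factor $m$ protects only the last part of the attacker's payoff: for fixed $\varepsilon$, speed $\Theta(\log n)$ is necessary and sufficient to earn a $1-\varepsilon$ fraction of it against arbitrary controls, at any depth. We obtain corresponding bounds for all collections of parallel chains. They limit what a defender can gain from secrecy.

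## 1 Introduction

Security assessments come in two kinds. A white-box tester is told how the defenses behave, while a black-box tester sees only which attempts succeed. A defender would like to know how much a black-box test says about a well-informed adversary, and how much protection is lost if the characteristics of its controls leak.

Ling et al. (2026) model layered defenses as parallel chains of controls. Each attempt takes time, and its chance of success depends on the number of earlier failures at that control. They show that the optimal attacker is a Gittins index policy, and that constant and greedy heuristics can be arbitrarily suboptimal. The success probabilities are public in their model.

Consider an organization with 3000 identically configured hosts, each guarded by three controls. After some probing, an attacker is stuck at various depths on various hosts. A white-box attacker knows which controls will yield to persistence. A black-box attacker cannot simply learn this first, since its first informative observation may be the breach itself. This paper addresses the following question: *how much speed makes up for not knowing the success probabilities?* In the example, the factor lies between 22.45 and 22.46. If controls never become easier after a failure, it is essentially 3.

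**Contributions.** We (i) give a black-box policy whose running time is within an explicit factor of that of any informed policy, (ii) give a better factor for monotone controls, and (iii) prove both factors optimal to within $1-1/e$ on every graph of parallel chains, and asymptotically exact when replicas are numerous. We then (iv) show that conceding an $\varepsilon$ fraction of the payoff removes all dependence on depth, and (v) show that the remaining logarithm is unavoidable, even for monotone controls when chains are long. Finally, we (vi) translate the upper bounds into guarantees on the defender's budget.

## 2 Related Work

**Layered security games.** Our model is that of Ling et al. (2026). Tan, Chin, and Ling (2026) extend its index policy to series-parallel graphs, again with known probabilities. Park and Park (2026) study security by obscurity in a different game, where attackers choose between open and closed systems.

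**Restarts and dovetailing.** The closest results concern tasks with one stage. Luby, Sinclair, and Zuckerman (1993) show that restarting a randomized algorithm without knowing its running time distribution costs a logarithmic factor; see also Scaman (2023) and Ashur and Har-Peled (2025). Giving the $r$-th process a $1/r$ share of time is the hyperbolic dovetailing of Kirkpatrick (2009). McGregor, Onak, and Panigrahy (2009) study a related search problem. We claim neither this schedule nor the logarithm for a single layer.

Those guarantees do not cover a competitor that reacts to intermediate progress. Suppose the first control yields immediately with probability $1/n$ and otherwise never, and the second needs exactly $n$ attempts. An adaptive attacker wins with constant probability in $2n$ attempts. A schedule that ignores progress needs $\Omega(n^2)$.

**Multistage tasks and index policies.** Scully, Harchol-Balter, and Scheller-Wolf (2018) schedule multistage jobs with known stage distributions. Favoring the most advanced runs is the idea behind the algorithms of Aldous and Vazirani (1994). Our proofs borrow outcome stacks (Diaconis and Fulton 1991), virtual clocks (Demers, Keshav, and Shenker 1989), randomization inversely proportional to cost (Raghavan and Snir 1989), and the product formula for the Gittins value (Whittle 1980), which also underlies Section 4.4 of Ling et al. (2026).

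## 3 Security Games with Undisclosed Defenses

There are $n$ parallel chains, partitioned into *types*. Type $g$ consists of $n_g$ replicas of a chain of $m_g$ controls. Taking every $n_g=1$ gives an arbitrary instance of Ling et al. (2026). Write $m=\max_g m_g$.

The $j$-th controls of type $g$ form the *layer* $c=(g,j)$. An attempt on one of them takes time $\ell_c>0$. After $k$ failures on that control, the attempt succeeds with probability $p_c(k)$, independently of everything else. After $q_c$ failures the chain is locked out. A chain facing layer $c$ with $k<q_c$ failures is *live* and occupies the *station* $(c,k)$. Controls are *monotone* if $p_c(k)$ is non-increasing in $k$.

The attacker makes one attempt at a time and wins when it passes all controls of some chain. Let $t^\pi\in(0,\infty]$ be the winning time of policy $\pi$. For a discount rate $\lambda>0$, the optimal payoff is
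$$V^*=\max_\pi \mathbb E\, e^{-\lambda t^\pi}.$$

### 3.1 Attacker Policies

A *black-box policy* may be randomized and may depend on the graph, its types, $q$, $\ell$, $\lambda$ and the observed outcomes. It may not depend on $p$. Its payoff *at speed $C$* is $\mathbb E\,e^{-\lambda t^\pi/C}$.

Two of our policies use a virtual clock. Every live chain accumulates work at some rate. When a chain in layer $c$ has accumulated $\ell_c$ since its previous attempt, the attacker makes that attempt, observes the outcome and updates the rates. Simultaneous attempts are taken in a fixed order. If the rates always sum to at most $R$, a win at virtual time $\tau$ takes real time at most $R\tau$.

Order the live chains of each layer by when they entered it, using any fixed order in the first layer. We study three policies, none of which uses $\lambda$.

- **LayerRank.** The $r$-th live chain of each layer has rate $1/r$.
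- **DepthRank.** List the live chains of each type, deeper layers first and in order of entry within a layer. The $r$-th has rate $1/r$.
- **LeastTried.** Among the layers containing a live chain, pick $c$ with probability proportional to $1/\ell_c$. Attack a live chain with the fewest failures there, and repeat.

**Example 1.** Suppose one replica is in the second layer and three are in the first. LayerRank gives them rates $1;\,1,\frac12,\frac13$. DepthRank gives them $1;\,\frac12,\frac13,\frac14$.

### 3.2 The Speed That Replaces Knowledge

Fix the graph and its types, and let $0\le\varepsilon<1$. Let $\rho_\varepsilon$ be the infimum of the speeds $C$ with the following property: for all $q,\ell,\lambda$, some black-box policy earns at least $(1-\varepsilon)V^*$ at speed $C$ for every $p$. Define $\rho^{\rm mon}_\varepsilon$ in the same way, with $p$ restricted to monotone controls. With $H_x=\sum_{r=1}^x1/r$, put
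$$\Gamma=\sum_g\sum_{r=1}^{n_g}\frac1{\lceil r/m_g\rceil},\qquad D=\sum_g\min(n_g,m_g),\qquad \bar H=\sum_g H_{n_g}.$$

**Theorem 1.** *For every $p$, every policy $\pi$ and every $t\geq0$,*
$$\Pr(t^{\rm LayerRank}\le\Gamma t)\ge\Pr(t^\pi\le t).$$
*Moreover,*
$$\sum_g m_g\sum_{r=1}^{n_g}\frac{1-(1-1/m_g)^r}{r}\;\le\;\rho_0\;\le\;\Gamma .$$

**Theorem 2.** *For monotone controls, LeastTried earns at least $V^*$ at speed $D$. Moreover,*
$$\sum_g m_g\bigl(1-(1-1/m_g)^{n_g}\bigr)\;\le\;\rho_0^{\rm mon}\;\le\;D .$$

In both theorems the lower bound is at least $1-1/e$ times the upper bound. This follows term by term from $m_g(1-(1-1/m_g)^r)\ge(1-1/e)\min(r,m_g)$. The bounds coincide when every type has $m_g=1$ or $n_g=1$. For one type with $n\ge m$ they give
$$0\le\rho_0-m\Bigl(\ln\frac nm+\gamma\Bigr)\le\frac{m^2}{2n},\qquad 0\le m-\rho_0^{\rm mon}\le me^{-n/m}.$$
Indeed, the lower bound in Theorem 1 is at least $m(H_n-\ln m)$. Also, $\Gamma/m$ is the linear interpolation of $H_x$ at $x=n/m$, and $H_x\le\ln x+\gamma+1/(2x)$, which is concave on $[1,\infty)$.

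A small concession in payoff removes the depth altogether.

**Theorem 3.** *For every $p$ and every $K>1$, DepthRank at speed $K\bar H$ earns at least*
$$\Bigl(1-\frac{4(1+\ln K)^2}{K}\Bigr)V^* .$$
*For $0<\varepsilon<1$ we have $(1-\varepsilon)\bar H\le\rho_\varepsilon\le O\bigl(\varepsilon^{-1}\log^2(2/\varepsilon)\bigr)\,\bar H$.*

**Theorem 4.** *For one type with $\min(n,m)$ sufficiently large, $\rho^{\rm mon}_{1/2}\ge\frac1{1200}\ln\min(n,m)$.*

### 3.3 Defender Policies

The defender chooses lengths from the simplex $\mathcal L$, and may treat replicas differently. Write $V^*_\ell$ for the optimal attacker payoff under $\ell$. Secrecy is then worth at most a factor $\Gamma$ in budget.

**Corollary 5.** *Against any positive $\ell\in\mathcal L$, some black-box policy at unit speed earns at least $\min_{\ell'\in\mathcal L}V^*_{\Gamma\ell'}$ for every $p$. For monotone controls, $\Gamma$ may be replaced by $D$.*

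*Proof.* Let $\bar\ell$ average $\ell$ within each layer. Relabel the replicas of each type uniformly at random, and run LayerRank as if the lengths were $\bar\ell$. Given the relabeled run, its expected duration under $\ell$ equals its duration under $\bar\ell$. By Jensen's inequality and Theorem 1, the payoff is at least $V^*_{\Gamma\bar\ell}$. For monotone controls, use LeastTried and Theorem 2 with discount rate $D\lambda$. ∎

**Remark 6.** When replicas have equal lengths, the unit-speed payoff $U_\ell$ of LayerRank satisfies $V^*_{\Gamma\ell}\le U_\ell\le V^*_\ell$. Thus a black-box test of $\ell$ certifies the defense $\Gamma\ell$ against every informed attacker.

## 4 Matching the Optimal Attacker

### 4.1 Harmonic Rates Within Layers

Give every station $s=(c,k)$ its own *stack* of independent Bernoulli$(p_c(k))$ outcomes. The $a$-th attempt made at $s$, by whichever replica, receives the $a$-th outcome. This produces the correct law for every policy. In the analysis we let virtual schedules continue after a win, with winning chains removed. The stations of a type are ordered by layer and then by number of failures.

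**Lemma 7.** *Under LayerRank and DepthRank, the $a$-th chain to arrive at a station makes the $a$-th attempt there. While it waits, at most $a-1$ live chains precede it in its layer.*

*Proof.* Of two live chains in a layer, the earlier entrant has the larger rate, so it is never overtaken in work accumulated in that layer. Hence chains reach and leave each station in order of entry. Every live chain preceding ours has already reached the station, and makes its attempt there first. ∎

*Proof of the upper bound in Theorem 1.* Run $\pi$ and LayerRank on the same stacks. Suppose $\pi$ wins with a chain of type $g$. List the stations of that type in order as $s_1,s_2,\dots$, and let $u_i$ be the number of attempts that $\pi$ makes at $s_i$. Write $\ell(s_i)$ for the length of an attempt there. We claim that LayerRank makes at least $u_i$ attempts at $s_i$ by virtual time
$$\tau_i=\sum_{h\le i}\ell(s_h)\,u_h .$$

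The number of arrivals at $s_i$ is a non-decreasing function of the attempt counts at earlier stations, and this function depends only on the stacks. By induction, at least $u_i$ chains have therefore arrived by $\tau_{i-1}$. By Lemma 7, each of the first $u_i$ has rate at least $1/u_i$ while it waits. All of them make their attempts by $\tau_i$, which proves the claim.

So LayerRank draws the outcome with which $\pi$ won, at virtual time at most $t^\pi$. The rates in any type $g'$ are at most $n_{g'}$ numbers of the form $1/r$, each value occurring at most $m_{g'}$ times. All rates together therefore sum to at most $\Gamma$. Hence $t^{\rm LayerRank}\le\Gamma t^\pi$ in this coupling. ∎

### 4.2 Monotone Controls via Gittins Indices

We use the following standard result (Gittins 1979; Gittins, Glazebrook, and Weber 2011). It is normalized by treating the target as an absorbing state that pays at rate $\lambda$. Part (c) is Theorem 9 of Ling et al. (2026).

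**Fact 8.** *Every station has an index in $[0,1]$ with the following properties. List all stations as $s_1,\dots,s_{w_{\max}}$ so that their indices satisfy $\alpha_1\ge\alpha_2\ge\cdots$.*

*(a) From any joint state, it is optimal to attack a live chain of largest index.*

*(b) Start a chain at $s_w$ and attack it until it wins or leaves $\{s_1,\dots,s_w\}$. If this takes time $T$, then*
$$\alpha_w=\frac{\mathbb E[e^{-\lambda T};\text{win}]}{1-\mathbb E[e^{-\lambda T};\text{no win}]}.$$

*(c) For monotone controls, the index of $(c,k)$ is non-increasing in $k$.*

*Proof of the upper bound in Theorem 2.* Let $V(x)$ be the optimal payoff from joint state $x$, with $V=1$ after a win. Let $\mathcal O$ be the set of layers containing a live chain, so $|\mathcal O|\le D$. For $c\in\mathcal O$, let $Q_c$ be the expectation of $V$ after one attempt on the chain that LeastTried selects in $c$.

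We have $Q_c\ge V(x)$. An attacker who is given that attempt for free can imitate an optimal policy from $x$, reusing the outcome when the policy calls for it. By Fact 8(a) and (c), one of the selected chains is an optimal choice. Its layer $c^*$ satisfies $Q_{c^*}=e^{\lambda\ell_{c^*}}V(x)$.

Put $S=\sum_{c\in\mathcal O}1/\ell_c$, and induct on the maximum number of remaining attempts. Using $e^y\ge1+y$, the payoff of LeastTried at speed $D$ is at least
$$\frac1S\sum_{c\in\mathcal O}\frac{e^{-\lambda\ell_c/D}\,Q_c}{\ell_c}\;\ge\;\frac{V(x)}S\Bigl(S+\lambda-\frac{\lambda|\mathcal O|}{D}\Bigr)\;\ge\;V(x).\qquad∎$$

### 4.3 Removing the Dependence on Depth

DepthRank is harder to analyze because progress by one chain slows down others. We compare it with an experiment on independent chains, bound the slowdown in that experiment, and then choose the experiment using Gittins indices.

A *stopping rule* assigns a probability $\theta_s$ to each station. In its *reference experiment*, all chains evolve independently. A chain reaching $s$ is attacked with probability $\theta_s$ and abandoned otherwise. There may be several winners. Let $T_i$ be the total length of the attempts on chain $i$, and define
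$$M=\mathbb E\max_{i\text{ wins}}e^{-\lambda T_i},\qquad M_0=\sum_i\mathbb E[e^{-\lambda T_i};i\text{ wins}],\qquad\Lambda=\sum_i\mathbb E\min(\lambda T_i,1).$$
An empty maximum is $0$.

A chain *covers* the station $s=(c,k)$ if it makes an attempt at $s$ or passes layer $c$. Let $\nu_s$ be the number of chains covering $s$. Assign every reference attempt at $s$ the *stretched duration* $2\ell_c\nu_s$. Let $R_i$ be the total stretched duration of the attempts on chain $i$.

**Lemma 9.** *There is a coupling in which the virtual winning time $\tau$ of DepthRank satisfies $\tau\le R_i$ for every reference winner $i$.*

*Proof.* Types do not interact in virtual time, so fix one. Picture all reference chains moving simultaneously from time $0$, with stretched durations.

Generate the experiment station by station. At $s$, first decide which arriving chains are attacked. This determines $\nu_s$, since a chain that passes the layer without an attempt at $s$ has already passed it. Sort the attacked chains by arrival time, and give them the outcomes of the stack at $s$ in that order. This assignment is independent of that stack, so the experiment has the correct law. Run DepthRank on the same stacks.

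Let $A_j$ be the number of reference arrivals at layer $j$, with the target counted as layer $m_g+1$. We prove by induction on $j$ that, for each $a\le A_j$, the $a$-th arrival at layer $j$ is no later under DepthRank than in the reference. This is clear for $j=1$.

Assume it for $j$, and suppose $A_{j+1}\ge1$. Let $\tau'$ be the virtual time at which $A_{j+1}$ chains have passed layer $j$ under DepthRank, or $\infty$ if this never happens. For a station $s$ of this layer with at least $a$ reference attempts, let $x_{s,a}$ and $y_{s,a}$ be the completion times of the $a$-th attempt under DepthRank and in the reference. We claim
$$\min(x_{s,a},\tau')\le y_{s,a}.\tag{1}$$

Induct on the number $k$ of failures at $s$. Let $x'$ and $y'$ be the times of the $a$-th arrival at $s$ in the two processes. Then $\min(x',\tau')\le y'$. For $k=0$ this is the hypothesis on $j$. For $k>0$, both arrivals are caused by the $a$-th failure in the preceding stack, so it follows from (1) at that station.

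Before $\tau'$, fewer than $A_{j+1}$ chains are in deeper layers. By Lemma 7, the arriving chain then has rank at most $a+A_{j+1}\le2\nu_s$. It completes its attempt within $2\ell_c\nu_s$ unless $\tau'$ comes first. In the reference, the $a$-th attacked chain arrives no earlier than $y'$, so $y_{s,a}\ge y'+2\ell_c\nu_s$. This proves (1).

Now let $y$ be the time of the $a$-th reference arrival at layer $j+1$. If $\tau'\le y$, DepthRank has at least $A_{j+1}\geq a$ arrivals by $y$. Otherwise, (1) shows that by time $y$ it has drawn every outcome of layer $j$ that the reference has drawn by then. These include $a$ successes. The induction is complete, and its last case is the lemma. ∎

**Lemma 10.** *For every stopping rule and every $K>0$,*
$$\mathbb E\,e^{-\lambda\tau/K}\ge M-\frac2K M_0(1+\Lambda).$$

*Proof.* Put $f(t)=\min(\lambda t,1)$. For a winner $i$ and another chain $h$ of its type, let $T_{ih}$ be the unstretched time that $i$ spends at stations covered by $h$. Then
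$$R_i=2\Bigl(T_i+\sum_{h\ne i}T_{ih}\Bigr).$$
Since $T_{ih}\le T_i$, we have $\lambda T_{ih}\le(1+\lambda T_i)f(T_{ih})$. Setting $x_i=\frac2K\bigl(1+\sum_{h\ne i}f(T_{ih})\bigr)$ gives
$$e^{-\lambda R_i/K}\ge e^{-x_i(1+\lambda T_i)}\ge(1-x_i)\,e^{-\lambda T_i}.$$
The last step uses $e^{-x_i}\ge1-x_i$ when $x_i\le1$, and is trivial otherwise. By Lemma 9,
$$\mathbb E\,e^{-\lambda\tau/K}\ge M-\sum_i\mathbb E[x_ie^{-\lambda T_i};i\text{ wins}].$$
It therefore suffices to prove
$$\mathbb E[e^{-\lambda T_i}f(T_{ih})\mid i\text{ wins}]\le\mathbb E[e^{-\lambda T_i}\mid i\text{ wins}]\;\mathbb Ef(T_h).\tag{2}$$

Condition on the layer $j$ in which $h$ stops and on the time $u$ it spends there. If $h$ wins, take $j=m_g+1$ and $u=0$. Given that $i$ wins, write $T_i=Y+Y'$, where $Y$ is its time in the layers before $j$.

Different layers use independent randomness. Thus $Y$ and $Y'$ are independent, and the conditional law of $T_h$ is that of $Y+u$. Also $T_{ih}\le Y+u$. A non-increasing and a non-decreasing function of $Y$ have non-positive covariance, so
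$$\mathbb E[e^{-\lambda(Y+Y')}f(Y+u)]\le\mathbb E\,e^{-\lambda(Y+Y')}\;\mathbb Ef(Y+u).$$
Averaging over $(j,u)$ proves (2). ∎

**Lemma 11.** *For every $L>0$, some stopping rule satisfies*
$$M\ge(1-e^{-L})V^*,\qquad M_0\le(1+L)V^*,\qquad\Lambda\le2L.$$

*Proof.* Use the list in Fact 8. Give each chain, at each of its stations $s_w$, an independent label uniform on $(w-1,w)$. Always attacking the live chain with the smallest current label is optimal.

For $z\in[0,w_{\max}]$, the rule of *level* $z$ abandons a chain at its first label above $z$. This is a stopping rule. Under it, let
$$d_i(z)=\mathbb E[e^{-\lambda T_i};i\text{ wins}],\qquad b_i(z)=\mathbb E[e^{-\lambda T_i};i\text{ does not win}].$$
A chain visits $s_w$ at most once, so both functions are affine on $[w-1,w]$. Let $\beta$ be the expectation of $e^{-\lambda T_i}$ on the event that level $w-1$ abandons $i$ at $s_w$. With $T$ as in Fact 8(b), the slopes are
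$$d_i'=\beta\,\mathbb E[e^{-\lambda T};\text{win}],\qquad b_i'=-\beta\bigl(1-\mathbb E[e^{-\lambda T};\text{no win}]\bigr).$$
Hence $d_i'=-\alpha b_i'$, where $\alpha(z)=\alpha_{\lceil z\rceil}$ is non-increasing.

The optimal policy wins with the chain that wins at the lowest level. If that level is $y$, every other chain has received exactly its level-$y$ attempts. Let $v(z)$ be the payoff from wins at levels up to $z$, and put $B=\prod_ib_i$. By independence,
$$v(z)=\sum_i\int_0^zd_i'(y)\prod_{h\ne i}b_h(y)\,dy=-\int_0^z\alpha(y)B'(y)\,dy,\qquad v(w_{\max})=V^*.$$

Choose the first $z$ with $B(z)=e^{-L}$, or $z=w_{\max}$ if there is none. In the first case $v(z)\ge\alpha(z)(1-e^{-L})$ and $V^*-v(z)\le\alpha(z)e^{-L}$. In both cases, $v(z)\ge(1-e^{-L})V^*$. A winning time is at least the time spent on the winner, so $M\ge v(z)$.

Next, $b_i\le1$ gives $-\sum_ib_i'\le-B'/B$. Substitute $x=-\ln B(y)$, and let $L'=-\ln B(z)\le L$. For a non-increasing function $\tilde\alpha$ we obtain
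$$M_0\le\int_0^{L'}\tilde\alpha(x)\,dx,\qquad v(z)=\int_0^{L'}\tilde\alpha(x)e^{-x}\,dx.$$
Chebyshev's integral inequality yields $V^*\ge v(z)\ge M_0(1-e^{-L'})/L'\ge M_0/(1+L)$.

Finally, $\min(x,1)\le2(1-e^{-x})$ for $x\ge0$. Hence $\Lambda\le2\sum_i(1-b_i(z))\le-2\ln B(z)\le2L$. ∎

*Proof of the upper bound in Theorem 3.* The rates of DepthRank sum to at most $\bar H$. Its payoff at speed $K\bar H$ is therefore at least $\mathbb E\,e^{-\lambda\tau/K}$. Apply Lemmas 10 and 11 with $L=\ln K$. The fraction of $V^*$ lost is at most
$$\frac{1+2(1+L)(1+2L)}K\le\frac{4(1+L)^2}K .$$
This is at most $\varepsilon$ for some $K=O(\varepsilon^{-1}\log^2(2/\varepsilon))$. ∎

## 5 Limits of Black-Box Attackers

The constructions below work for any fixed positive layer lengths. Let $|\ell|$ be the sum of the lengths of all controls. A *retry* is an attempt with $k\ge1$. If the attempts of a run have lengths $\ell_{(1)},\ell_{(2)},\dots$ and end at times $t_1,t_2,\dots$, then
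$$\sum_a\lambda\ell_{(a)}e^{-\lambda t_a/C}\le\int_0^\infty\lambda e^{-\lambda t/C}dt=C.\tag{3}$$
So speed $C$ supplies at most $C$ units of discounted effort.

### 5.1 A Single Hidden Weakness

Fix $Z>1$, $\delta\in(0,1)$ and $\eta\in(0,1/Z)$. Set $q_c=1+\lfloor Z/(\lambda\ell_c)\rfloor$ and $p_c(0)=1-\delta$ in every layer. Sample the first-attempt outcome of every control in advance.

Let $E$ be the event that every chain contains a first-attempt failure. Let $X_c$ count the chains whose earliest such failure is in layer $c=(g,j)$. Given $E$, the law of $X_c$ tends to $\mathrm{Bin}(n_g,1/m_g)$ as $\delta\to0$.

Fix a black-box policy, and consider its *base run*, in which all retries fail. Let $y_{c,k}$ be the expectation, given $E$, of the sum of $e^{-\lambda t/C}$ over the end times $t$ of its attempts at $(c,k)$. By (3),
$$\sum_c\sum_{k=1}^{q_c-1}\lambda\ell_c\,y_{c,k}\le C.\tag{4}$$
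Whatever the retry probabilities are, the actual run follows the base run until a retry succeeds. On $E$, winning requires such a success. By a union bound, the payoff at speed $C$ is at most
$$1-\Pr(E)+\Pr(E)\sum_c\sum_{k=1}^{q_c-1}p_c(k)\,y_{c,k}.\tag{5}$$

*Proof of the lower bound in Theorem 1.* Choose a station $(c,k)$ with $k\ge1$. Set $p_c(k)=\eta$, and let all other retry probabilities be zero.

An informed attacker can first make all available first attempts. On $E$, it then gives $k$ retries to each chain stuck in $c$, in turn. After a success, it tries the remaining controls of that chain once each. First attempts take total time at most $|\ell|$. With $\kappa=(1-\eta)^n(1-\delta)^m$, this gives
$$V^*\ge1-\Pr(E)+\Pr(E)\,\eta\kappa\;\mathbb E\Bigl[\sum_{r=1}^{X_c}e^{-\lambda rk\ell_c}\Bigm|E\Bigr]-\lambda|\ell|.$$

Suppose the black-box policy earns $V^*$ for every choice of $(c,k)$. Comparison with (5) gives
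$$y_{c,k}\ge\kappa\,\mathbb E\Bigl[\sum_{r=1}^{X_c}e^{-\lambda rk\ell_c}\Bigm|E\Bigr]-\frac{\lambda|\ell|}{\eta\Pr(E)}.\tag{6}$$
Insert this in (4), and let $\lambda\to0$. The error terms vanish because $\lambda\ell_c(q_c-1)\le Z$. The Riemann sums $\sum_k\lambda\ell_ce^{-\lambda rk\ell_c}$ tend to $(1-e^{-rZ})/r$. Therefore
$$C\ge\kappa(1-e^{-Z})\sum_c\mathbb E[H_{X_c}\mid E].$$

Let $\eta,\delta\to0$ and then $Z\to\infty$. It remains to evaluate $\mathbb EH_X$ for $X\sim\mathrm{Bin}(n_g,1/m_g)$. The identity $H_x=\int_0^1\frac{1-(1-y)^x}{y}\,dy$ gives
$$\mathbb EH_X=\int_0^{1/m_g}\frac{1-(1-y)^{n_g}}y\,dy=\sum_{r=1}^{n_g}\frac{1-(1-1/m_g)^r}r.\qquad∎$$

*Proof of the lower bound in Theorem 2.* Choose a layer $c$, and set $p_c(k)=\eta\lambda\ell_c$ for $1\le k<q_c$. All other retries fail. These controls are monotone for small $\lambda$.

The informed attacker now retries one chain stuck in $c$, if there is one. Its first success comes at retry $k$ with probability at least $\eta\lambda\ell_c(1-\eta Z)$. Comparing its payoff with (5), as before, gives
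$$\sum_{k=1}^{q_c-1}\lambda\ell_cy_{c,k}\ge(1-\eta Z)(1-\delta)^m\Pr(X_c\ge1\mid E)\sum_{k=1}^{q_c-1}\lambda\ell_ce^{-\lambda k\ell_c}-\frac{\lambda|\ell|}{\eta\Pr(E)}.$$
Sum over $c$, use (4), and take the same limits. Each layer of type $g$ contributes $1-(1-1/m_g)^{n_g}$. ∎

*Proof of the lower bound in Theorem 3.* Change the first-attempt probabilities to $0$ in final layers and $1$ elsewhere. Then $\Pr(E)=1$, and $X_c=n_g$ in the final layer of type $g$.

Place the weakness $p_c(k)=\eta$ in a final layer. Now (5) has no constant term. Earning $(1-\varepsilon)V^*$ therefore forces (6) with its right side multiplied by $1-\varepsilon$ and with $\kappa=(1-\eta)^n$. The same limits give $C\ge(1-\varepsilon)\bar H$. ∎

### 5.2 Scattered Weaknesses in Monotone Controls

*Proof of Theorem 4.* Put $N=\min(n,m^{1/3})$ and $d=m-1$. Define
$$\delta_h=1-N^{-1/d},\qquad\delta_s=1-e^{-3/d},\qquad\delta=\delta_h+(1-\delta_h)\delta_s,\qquad\varphi=\frac{(1-\delta_h)\delta_s}{\delta}.$$
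Then $\delta_s\le3/d$ and $\delta\le(\ln N+3)/d$. Since $\delta_h/(1-\delta_h)\ge(\ln N)/d$, we also have $\varphi\le3/\ln N$. Let $N_j=N(1-\delta_h)^{j-1}$, so that $N_m=1$.

**The instance.** A first attempt succeeds with probability $N/n$ in layer $1$, and with probability $1-\delta$ in later layers. Mark each layer $j\ge2$ independently as *soft* with probability $\varphi$, and as *hard* otherwise. Every retry in a soft layer $j$ succeeds with probability $h_j=24\lambda\ell_jN_j$. All other retries fail. For small $\lambda$ the controls are monotone. We average payoffs over the marks.

Sample first attempts in advance. In a chain that passes layer $1$, call a control whose first attempt fails an *obstacle*. The probability that some layer has two obstacles is at most
$$\tfrac12N^2d\delta^2\le\frac{N^2(\ln N+3)^2}{2d},$$
which is below $0.01$ for large $N$. Outside this event, the obstacles have independent marks. At a cost of $0.01$ in each payoff, we may thus work in the model where every obstacle is marked independently.

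**The informed attacker.** It makes every available first attempt and retries only soft obstacles. Each chain independently passes layer $1$ and has no hard obstacle with probability $1/n$. Some chain does so with probability at least $1-1/e$.

The expected number of soft obstacles met in layer $j$ is at most $N_j\delta_s$. The expected retry time is therefore at most $\sum_{j\ge2}N_j\delta_s\ell_j/h_j\le1/(8\lambda)$. Choose $\lambda$ small, and then $q$ so large that lockouts at soft obstacles are negligible. Since $e^{-x}\ge1-x$ and $1-1/e-1/8>1/2$, the payoff is at least $1/2$.

**The black-box attacker.** The probability that some chain passes all controls on first attempts is at most $e^{-3}$. Any other win requires a successful retry on a chain with no later hard obstacle.

Failures only lower the posterior probability that an obstacle is soft. Given the history, a retry in layer $j$ therefore succeeds with probability at most $\varphi h_j$. Independently, the rest of that chain has no hard obstacle with probability $1/N_j$. Both events occur with probability at most $24\varphi\lambda\ell_j$. By (3), the payoff at speed $C$ is at most $e^{-3}+72C/\ln N$.

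In the original model, earning $V^*/2$ for all marks thus requires $0.06+72C/\ln N\ge0.245$. Hence $C\ge(\ln N)/400\ge\frac1{1200}\ln\min(n,m)$. ∎

## 6 Conclusion

We determined how much speed replaces knowledge of the success probabilities in layered security games. Matching the Gittins attacker in full costs a factor that grows with the number of layers. Matching any fixed fraction of its payoff costs only a logarithm of the number of replicas of each type.

Two questions remain open. For one type of monotone chain and fixed $0<\varepsilon\le1/2$, our bounds on $\rho_\varepsilon^{\rm mon}$ are $\Omega(\log\min(n,m))$ and $O(\min(m,\log n))$. They agree when $m\ge n^{\Omega(1)}$, but not in general. Also, our lower bounds hold the lengths fixed, so they do not show that Corollary 5 is tight for a defender who tunes $\ell$ to $p$.
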